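# Short Proofs of Two Hardness Results for Clustering Microarray Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two principal hardness theorems of Tan, Chua, Zhang and Zhu on clustering microarray data. (1) Unless P = NP, the Smooth Subset problem, with weights written in binary, has no polynomial-time approximation algorithm of ratio $1/2+\delta$ for any constant $\delta>0$. (2) It is NP-complete to decide whether a matrix is a sum of $K$ constant non-negative layers, where $K$ is part of the input. Our proof of (2) uses only matrices with entries 0, 1 and 2. Each result is obtained by one direct reduction from a problem on Karp's list.

**Key Words.** Microarray data analysis, NP-hardness, Approximation, Smooth clustering, Plaid model.

## 1. Introduction

A microarray experiment produces a matrix with one row for each gene and one column for each condition. A group of genes may act together under only a few conditions, and several clustering methods are designed to detect such local patterns. Tan, Chua, Zhang and Zhu [12] analyzed the complexity of three of these methods. Two of their theorems carry the technical weight of that paper: one fixes the approximation threshold of the Smooth Subset problem, and the other settles a question of Lazzeroni and Owen [7] on plaid models. Here we reprove both in full. The other results of [12] already have brief proofs and are not treated.

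Smooth clustering was introduced by Zhang and Zhu [13], [14]. For a single condition it asks for a largest set of numbers that all lie within $\varepsilon$ of their own mean. Improving a bound in [13], Theorem 3.5 of [12] shows that no constant ratio above $1/2$ is achievable in polynomial time unless P = NP. Its proof places weights at and near the ends of $[0,2\varepsilon]$, adds a balancing element in the interior, and examines three cases and two subcases according to the position of the mean. We keep the arrangement at the two ends, which is due to [12], and choose $\varepsilon$ so that no balancing element is needed. One estimate of total weight and one divisibility argument then replace all the cases.

A plaid model [7] describes a matrix as a sum of overlapping layers. Theorem 4.1 of [12] states that exact fitting by constant non-negative layers is NP-complete. It is proved through a weighted bipartite graph with exponentially growing weights, a classification of its complete bipartite subgraphs, and an estimate of nested geometric sums. We reduce directly from EXACT COVER, using two rows for each set and one further row of ones. No calculation is required.

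Several neighboring decomposition problems are known to be hard. These include the set basis problem of Stockmeyer [11], the normal set basis problem of Jiang and Ravikumar [5], and the one-row problem with integer layers of Collins et al. [2]. Exact covering has been used as the source problem for clique decompositions of graphs [8], [3], and, in its dual form, for the binary rank of tournaments [1].

The closest short argument is Shitov's proof that non-negative rank is NP-hard [10]. It reduces clique cover to a completion problem for partial matrices, attaches a $4\times4$ gadget to each unknown entry, and repeatedly applies a theorem on removing a gadget. That argument can be adapted to plaid models of 0–1 matrices, so we do not claim that hardness for small entries is new. Our proof needs neither the completion problem nor the removal theorem. It does share two ideas with this literature: viewing the rows as sums of basis vectors [11], [5], and forcing the basis by counting while leaving a row free to choose its representation (compare [10, Observation 1]).

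We use the NP-completeness of PARTITION and EXACT COVER [6], both stated below, and the fact that feasibility of a rational system of linear inequalities is decidable in polynomial time [9]. Input numbers are rational and written in binary. Standard terminology follows [4].

## 2. The Smooth Subset Problem

### 2.1. Definitions

Let each element $s$ of a finite set $S$ have a weight $w(s)\ge0$; different elements may have equal weights. For a non-empty $T\subseteq S$, write $w(T)$ for its total weight and $\mu(T)=w(T)/|T|$ for its mean. We call $T$ *$\varepsilon$-smooth* if $|w(s)-\mu(T)|\le\varepsilon$ for all $s\in T$.

**Smooth Subset**

*Instance:* A weighted set $S$ and a number $\varepsilon>0$.

*Question:* Find an $\varepsilon$-smooth subset of the maximum possible size $k(S,\varepsilon)$.

The weights of an $\varepsilon$-smooth set lie in an interval of length $2\varepsilon$, and any non-empty set whose weights lie in an interval of length $\varepsilon$ is $\varepsilon$-smooth. Hence the most populated of the intervals $[w(s),w(s)+\varepsilon]$ gives a solution of size at least $k(S,\varepsilon)/2$. This is the algorithm of [12, Theorem 3.4]. We now show that its ratio is optimal.

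### 2.2. Inapproximability

**THEOREM 2.1** [12, Theorem 3.5]. *Let $\delta>0$ be a constant. Unless P = NP, no polynomial-time algorithm finds, for every instance $(S,\varepsilon)$, an $\varepsilon$-smooth subset of size at least $(\frac12+\delta)\,k(S,\varepsilon)$.*

**PROOF.** An instance of PARTITION consists of positive integers $a_1,\dots,a_n$ with sum $2t$, and asks whether some of them sum to $t$. After doubling the numbers if necessary, $t$ is an integer.

Fix an integer $c\ge1/(2\delta)$, and put
$$p=c(n+1)+1,\qquad m=n+p,\qquad \varepsilon=(2p+1)t .$$
Extend the list by $p$ numbers $a_{n+1}=\dots=a_m=2t$. Then
$$0<a_i<\varepsilon/p\quad(1\le i\le m),\qquad a_1+\dots+a_m=(2p+2)t<2\varepsilon. \tag{1}$$
The set $S$ consists of

- $2m$ elements of weight $0$;
- $m$ elements of weight $2\varepsilon$;
- elements $u_1,\dots,u_m$, where $u_i$ has weight $2\varepsilon-a_i$.

It can be constructed in polynomial time.

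**FACT.** *If the PARTITION instance has a solution, then $k(S,\varepsilon)>4p$. If it has none, then $k(S,\varepsilon)\le 2mp/(p-1)$.*

**PROOF.** A solution, together with the $p$ added numbers, gives an index set $I$ with $|I|>p$ and $\sum_{i\in I}a_i=\varepsilon$. Take the $u_i$ with $i\in I$ and all the elements of weight $2\varepsilon$. These $q=|I|+m$ elements have total weight $(2q-1)\varepsilon$. Since $q\le2m$, we can add $q-1$ elements of weight $0$. The resulting set has mean $\varepsilon$ and weights in $[0,2\varepsilon]$, so it is $\varepsilon$-smooth. Its size is $2q-1>4p$.

For the second part, let $T$ be $\varepsilon$-smooth with $|T|>2mp/(p-1)$. We derive a solution. As $|T|>2m$, the set $T$ contains an element of weight $0$ and an element of positive weight. By (1), the latter weighs more than $2\varepsilon-\varepsilon/p$. Smoothness gives $\mu(T)>\varepsilon(p-1)/p$, and therefore
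$$w(T)=|T|\,\mu(T)>2m\varepsilon .$$
No weight exceeds $2\varepsilon$, so the number $q$ of elements of positive weight in $T$ is greater than $m$. Thus $T$ contains an element of weight $2\varepsilon$, and the set $I=\{i: u_i\in T\}$ is non-empty.

Since both $0$ and $2\varepsilon$ are within $\varepsilon$ of $\mu(T)$, we have $\mu(T)=\varepsilon$. Hence
$$\sum_{i\in I}a_i=2q\varepsilon-w(T)=(2q-|T|)\,\varepsilon .$$
By (1), this multiple of $\varepsilon$ lies strictly between $0$ and $2\varepsilon$, so it equals $\varepsilon=(2p+1)t$. Consequently $\sum_{i\in I,\,i\le n}a_i$ is congruent to $t$ modulo $2t$. It lies in $[0,2t]$, so it equals $t$. □

Finally, the choice of $p$ gives
$$\frac{2mp}{p-1}=2p\Bigl(1+\frac1c\Bigr)\le\Bigl(\frac12+\delta\Bigr)4p .$$
By the Fact, an algorithm of ratio $\frac12+\delta$ returns more than $2mp/(p-1)$ elements exactly when the PARTITION instance has a solution. If it runs in polynomial time, then P = NP. □

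## 3. The Plaid Model Fitting Problem

### 3.1. The Problem

A *layer* is a matrix that has a constant value $b\ge0$ on a set $X'\times Y'$ of positions and is zero elsewhere. The value $b$ may be any non-negative real number, and different layers may overlap.

**Plaid Model Fitting**

*Instance:* A matrix $A$ with row set $X$ and column set $Y$, and a positive integer $K\le|X||Y|$.

*Question:* Is $A$ a sum of $K$ layers?

Call a row vector *flat* if it is non-negative and non-zero, and its non-zero entries are all equal. A non-zero layer adds one flat vector to each row in a chosen set $X'$, and zero layers may be inserted or discarded freely. The question is therefore whether there is *a list of at most $K$ flat vectors such that each row of $A$ is the sum of a sublist*. Equal vectors in different positions of the list count as different members.

### 3.2. NP-Completeness

**THEOREM 3.1** (cf. [12, Theorem 4.1]). *Plaid Model Fitting is NP-complete, even when all entries of $A$ belong to $\{0,1,2\}$.*

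**PROOF.** Given the row and column sets of the $K$ layers, the existence of suitable values is a linear feasibility problem. These sets form a certificate of polynomial size, so the problem is in NP.

An instance of EXACT COVER consists of non-empty subsets $S_1,\dots,S_n$ of a finite set $U$, and asks whether some of them partition $U$. We build a matrix whose columns are $1,\dots,n$ and, separately, the elements of $U$. Let $e_i$ be the unit vector of column $i$, and let $\chi_i$ be the indicator vector of the columns in $S_i$. The $2n+1$ rows of $A$ are
$$r_i=e_i,\qquad r_i'=2e_i+\chi_i\qquad(1\le i\le n),\qquad z=(1,1,\dots,1).$$
Set $K=2n$, which is at most the number of entries of $A$. The theorem follows from the next fact.

**FACT.** *The matrix $A$ is a sum of $2n$ layers if and only if some of the sets $S_i$ partition $U$.*

**PROOF.** Suppose that the sets $S_i$ with $i\in I$ partition $U$. Take the $2n$ flat vectors
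$$e_i,\quad e_i+\chi_i\qquad(1\le i\le n). \tag{2}$$
Every row is the sum of a sublist, because
$$r_i=e_i,\qquad r_i'=e_i+(e_i+\chi_i),\qquad z=\sum_{i\in I}(e_i+\chi_i)+\sum_{i\notin I}e_i .$$

Conversely, take a list of at most $2n$ flat vectors, and fix for each row a sublist that sums to it. We show that the list must be (2).

Say that a member *belongs to $i$* if it is positive in column $i$ and is used in $r_i$ or $r_i'$. By non-negativity, such a member vanishes in the other columns among $1,\dots,n$, so it belongs to only one index. At least two members belong to $i$, because $r_i$ and $r_i'$ have different positive entries in column $i$. As there are at most $2n$ members, exactly two belong to each index and none is left over.

A member belonging to $j\ne i$ is positive in column $j$, so it is used in neither $r_i$ nor $r_i'$. The row $r_i'$ contains both a 1 and a 2 and is not flat, so it is the sum of the two members belonging to $i$. The row $r_i$ is non-zero and differs from $r_i'$, so it equals one of them. These two members are therefore $r_i=e_i$ and $r_i'-r_i=e_i+\chi_i$, and the list is (2).

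Let $I$ be the set of indices $i$ for which $e_i+\chi_i$ is used in $z$. Then $\sum_{i\in I}\chi_i$ equals 1 in every column of $U$. That is, the sets $S_i$ with $i\in I$ partition $U$. This proves the Fact and the theorem. □

**REMARK.** Read $A$ as a bipartite graph whose edges are its positive entries. A non-zero layer is then a complete bipartite subgraph with a uniform positive weight. The same construction thus proves the hardness of the Complete Bipartite Subgraph Decomposition problem [12, Lemma 4.1], with edge weights 1 and 2 only.

## 4. Conclusion

We have proved Theorems 3.5 and 4.1 of [12] without using any of its lemmas. In the first reduction, a large smooth set is too heavy to avoid the weight $2\varepsilon$ and too large to avoid the weight $0$, which fixes its mean. In the second, two rows for each set fix all the basis vectors, and the last row selects an exact cover.

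Like its counterpart in [12], Theorem 3.1 concerns constant layers with non-negative values. The general plaid model of [7] also permits negative values and additive row and column effects. Our counting argument relies on flatness and on the absence of cancellation, and we make no claim about those variants.

## References

[1] A. Babu and A. Jacob, Binary rank of tournaments and biclique partitions of split graphs, arXiv:2604.05491, 2026.

[2] M. J. Collins, D. Kempe, J. Saia and M. Young, Nonnegative integral subset representations of integer sets, *Inform. Process. Lett.* **101** (2007), 129–133.

[3] M. Cooley, C. S. Greene, D. Issac, M. Pividori and B. D. Sullivan, Parameterized algorithms for identifying gene co-expression modules via weighted clique decomposition, arXiv:2106.00657, 2021.

[4] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, San Francisco, CA, 1979.

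[5] T. Jiang and B. Ravikumar, Minimal NFA problems are hard, *SIAM J. Comput.* **22** (1993), 1117–1141.

[6] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, pp. 85–103, Plenum, New York, 1972.

[7] L. Lazzeroni and A. Owen, Plaid models for gene expression data, *Statist. Sinica* **12** (2002), 61–86.

[8] S. H. Ma, W. D. Wallis and J. L. Wu, On the complexity of the clique partition problem, *Congr. Numer.* **67** (1988), 59–66.

[9] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[10] Y. Shitov, The nonnegative rank of a matrix: hard problems, easy solutions, *SIAM Rev.* **59** (2017), 794–800; arXiv:1605.04000.

[11] L. J. Stockmeyer, The set basis problem is NP-complete, IBM Research Report RC-5431, 1975.

[12] J. Tan, K. S. Chua, L. Zhang and S. Zhu, Algorithmic and complexity issues of three clustering methods in microarray data analysis, *Algorithmica* **48** (2007), 203–219.

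[13] L. Zhang and S. Zhu, Complexity study on two clustering problems, in *Proceedings of ISAAC 2001*, pp. 660–669.

[14] L. Zhang and S. Zhu, A new approach to clustering gene expression data, in *Proceedings of IEEE Symposium on Bioinformatics*, pp. 268–275, 2002.
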